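\documentclass[12pt]{amsart}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{notation}[theorem]{Notation}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\cA}{\mathcal{A}}
\newcommand{\ff}{\varphi}
\newcommand{\ee}{\varepsilon}
\newcommand{\kk}{\kappa}
\newcommand{\ii}{\mathbf{i}}
\newcommand{\jj}{\mathbf{j}}

\begin{document}

\title[Mixed moments via inclusion--exclusion]{Mixed moments of $\ee$-independent variables via inclusion--exclusion}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We give a short proof of the theorem of Speicher and Wysocza\'nski \cite{SW} which writes the mixed moments of $\ee$-independent unital subalgebras as sums of products of free cumulants. The proof is one induction, based on inclusion--exclusion, and it uses no property of free cumulants other than their definition.
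\end{abstract}

\maketitle

\section{Introduction}

In a family of non-commutative random variables one may ask that some pairs be classically independent and that the other pairs be free. M\l otkowski \cite{Mlo} introduced a rule for mixed moments which realizes any such prescription; it is known as $\Lambda$-freeness or $\ee$-independence. As for freeness, the rule is implicit: it says that certain products of centered elements have expectation zero. Speicher and Wysocza\'nski \cite[Theorem 5.2]{SW} made it explicit. For $\ee$-independent unital subalgebras, a mixed moment is a sum of products of free cumulants, taken over the partitions whose blocks stay within one algebra and cross only where classical independence has been prescribed. In this note we give a simpler proof of their theorem, in its full generality.

The proof in \cite{SW} takes the sum over partitions as the definition of a functional on an algebraic free product, and identifies this functional by a uniqueness argument. Most of the work goes into showing that the functional is well defined. This rests on two results about free cumulants: the vanishing of higher cumulants when one argument is the unit, and the formula for cumulants with products as arguments (see \cite{KS} and \cite[Theorem 11.12]{NS}). A second proof is due to Ebrahimi-Fard, Patras and Speicher \cite{EPS}. They introduce a lattice of decorated partitions and the associated $\ee$-cumulants, establish analogues of the same two results, and deduce that mixed $\ee$-cumulants vanish. More recently, Gilliers and Jekel \cite{GJ} realized a more general moment formula by operators on a product Hilbert space; they appeal to \cite{SW} for the comparison with $\ee$-independence. Liu and Zheng \cite{LZ} extended the cumulant description to two states and to pairs of faces.

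The two auxiliary results are needed in \cite{SW,EPS} because the arguments of the cumulants get multiplied together and centered. We will multiply and center only on the side of the moments. This gives a linear relation between the given moment and shorter ones. On the side of the partitions the same relation holds by inclusion--exclusion, and the theorem follows by induction. Both auxiliary results thus drop out. We also need no product space, no lattice structure and no new cumulants; even the multilinearity of free cumulants is not used.

The ingredients of the argument have the following precedents. Inclusion--exclusion over intervals which are connected only to themselves is a known way of passing from the sum over non-crossing pairings to the asymptotic freeness of independent GUE matrices; see Mingo and Speicher \cite[Chapter 1]{MS}. Centering whole intervals of variables is the basis of Charlesworth's characterization of bi-freeness \cite{Cha}, which is extended to the $\ee$-setting in \cite{LZ}. The regrouping in our first step also occurs in the proof of \cite[Theorem 10]{EPS}. Our second step is a version for intervals of the observation in \cite{SW} that the partitions belonging to a reduced tuple of indices have a singleton. What we add is that these elementary steps, all proved below, already give the whole theorem.

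\section{The setting}

Throughout, $(\cA,\ff)$ is a non-commutative probability space, that is, a unital complex algebra with a linear functional satisfying $\ff(1)=1$. Neither positivity nor traciality is assumed. We fix an arbitrary index set $I$ and a symmetric matrix $\ee=(\ee_{ij})_{i,j\in I}$ with entries in $\{0,1\}$ and with $\ee_{ii}=0$ for all $i$. The elements of $I$ will be called \emph{colours}.

Two distinct blocks of a partition of $\{1,\dots,n\}$ \emph{cross} if there are $p_1<q_1<p_2<q_2$ with $p_1,p_2$ in one of them and $q_1,q_2$ in the other. The partitions without crossings form the set $NC(n)$. The \emph{free cumulants} $\kk_n:\cA^n\to\mathbb{C}$ are defined recursively (see \cite{NS}) by
\begin{equation}\label{eq:def}
\ff(a_1\cdots a_n)=\sum_{\pi\in NC(n)}\kk_\pi(a_1,\dots,a_n).
\end{equation}
Here, for any partition $\pi$, with or without crossings, we put
$$\kk_\pi(a_1,\dots,a_n)=\prod_{\{r_1<\dots<r_p\}\in\pi}\kk_p(a_{r_1},\dots,a_{r_p}).$$
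Products in $\cA$ are always taken in increasing order of the index, and empty products are equal to $1$.

\section{The notion of $\ee$-independence}

We keep the notation of \cite{SW}.

\begin{notation}
Let $\cA_i$ ($i\in I$) be subalgebras of $\cA$. For a tuple $\ii=(i(1),\dots,i(n))\in I^n$ we put $\cA_\ii=\cA_{i(1)}\times\dots\times\cA_{i(n)}$, and we call $i(k)$ the colour of the point $k$. A set of points is \emph{monochromatic} if all its elements have the same colour.
\end{notation}

\begin{definition}\label{def:indep}
1) A tuple $\ii\in I^n$ is \emph{reduced}, written $\ii\in I_n^\ee$, if for all $r<s$ with $i(r)=i(s)$ there exists $t$ such that $r<t<s$, $i(t)\neq i(r)$ and $\ee_{i(r)i(t)}=0$.

2) Unital subalgebras $\cA_i$ ($i\in I$) of $\cA$ are \emph{$\ee$-independent} if
\begin{itemize}
\item the elements of $\cA_i$ commute with those of $\cA_j$ whenever $i\neq j$ and $\ee_{ij}=1$, and
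\item $\ff(a_1\cdots a_n)=0$ for all $n\geq1$, $\ii\in I_n^\ee$ and $(a_1,\dots,a_n)\in\cA_\ii$ with $\ff(a_1)=\dots=\ff(a_n)=0$.
\end{itemize}
\end{definition}

\section{Calculation of mixed moments via inclusion--exclusion}

We first specify the partitions which appear in the formula.

\begin{definition}\label{def:NC}
For $\ii\in I^n$, the set $NC^\ee[\ii]$ consists of the partitions of $\{1,\dots,n\}$ such that
\begin{itemize}
\item every block is monochromatic, and
\item if a block of colour $i$ crosses a block of colour $j$, then $\ee_{ij}=1$.
\end{itemize}
\end{definition}

This is one of two equivalent descriptions given in \cite{SW}; for the other one see Remark \ref{rem:recursive}. Since $\ee_{ii}=0$, we have $NC^\ee[\ii]=NC(n)$ when $\ii$ is constant.

\begin{theorem}[Speicher and Wysocza\'nski]\label{thm:main}
Suppose that the unital subalgebras $\cA_i$ $(i\in I)$ are $\ee$-independent in $(\cA,\ff)$. Then, for all $n$, all $\ii\in I^n$ and all $(a_1,\dots,a_n)\in\cA_\ii$,
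\begin{equation}\label{eq:main}
\ff(a_1\cdots a_n)=\sum_{\pi\in NC^\ee[\ii]}\kk_\pi(a_1,\dots,a_n).
\end{equation}
\end{theorem}

Before the proof we look at the two unmixed situations. If $\ee_{ij}=1$ for all $i\neq j$, the sum splits into one sum of the form \eqref{eq:def} for each colour, and we get the classical factorization of moments. If $\ee=0$, subtracting \eqref{eq:main} from \eqref{eq:def} shows that the non-crossing partitions with at least one non-monochromatic block contribute zero in total. By induction on $n$, this gives the vanishing of mixed free cumulants \cite{Sp}, which is thus a consequence of our argument and not an input to it.

\begin{corollary}[Speicher]
If the unital subalgebras $\cA_i$ $(i\in I)$ are free and $\ii\in I^n$ is not constant, then $\kk_n$ vanishes on $\cA_\ii$.
\end{corollary}

\begin{proof}[Proof of Theorem \ref{thm:main}]
We use induction on $n$. For $n=0$ both sides are $1$, so let $n\geq 1$.

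\emph{Step 1: grouping into intervals.}
If $\ee_{i(k)i(k+1)}=1$, then exchanging $a_k$ and $a_{k+1}$, together with their colours, changes neither side of \eqref{eq:main}. On the left, the two elements commute. On the right, $k$ and $k+1$ have different colours and so lie in different blocks. Exchanging them keeps the order within each block and affects only crossings between these two blocks, which are allowed.

Among all arrangements reachable by such exchanges, choose one that can be cut into the fewest monochromatic intervals $B_1<\dots<B_m$. Their colours $\jj=(j(1),\dots,j(m))$ form a reduced tuple. Otherwise, take a pair $r<s$ violating the definition, with $s-r$ minimal. All $t$ with $r<t<s$ then satisfy $j(t)\neq j(r)$ and $\ee_{j(r)j(t)}=1$, so we could move $B_s$ next to $B_r$ and merge the two.

\emph{Step 2: every $\pi\in NC^\ee[\ii]$ isolates some $B_t$.}
Here we say that $\pi$ \emph{isolates} $B_t$ if $B_t$ is a union of blocks of $\pi$. If no block meets two of the intervals, all of them are isolated. Otherwise, choose points $p<q$ in the same block $V$ but in different intervals $B_r$ and $B_s$, with $q-p$ minimal among all such pairs in all blocks. Since $\jj$ is reduced, there is $t$ with $r<t<s$, $j(t)\neq j(r)$ and $\ee_{j(r)j(t)}=0$. A block which meets $B_t$ is then different from $V$ and cannot cross $V$, so it lies strictly between $p$ and $q$. By the minimality of $q-p$ it is contained in $B_t$. Hence $B_t$ is isolated.

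\emph{Step 3: comparing two alternating sums.}
Let $b_t=\prod_{k\in B_t}a_k\in\cA_{j(t)}$. For $T\subseteq\{1,\dots,m\}$ put
$$M_T=\prod_{t\in T}\ff(b_t)\cdot\ff\Big(\prod_{t\notin T}b_t\Big),$$
and let $K_T$ be the sum of $\kk_\pi(a_1,\dots,a_n)$ over those $\pi\in NC^\ee[\ii]$ which isolate every $B_t$ with $t\in T$. We have to show that $M_\emptyset=K_\emptyset$. As $\jj$ is reduced, $\ee$-independence gives
\begin{equation}\label{eq:M}
\sum_T(-1)^{|T|}M_T=\ff\Big(\prod_{t=1}^m\big(b_t-\ff(b_t)1\big)\Big)=0.
\end{equation}
By Step 2, the number $d(\pi)$ of intervals isolated by $\pi$ is positive, so
\begin{equation}\label{eq:K}
\sum_T(-1)^{|T|}K_T=\sum_{\pi\in NC^\ee[\ii]}(1-1)^{d(\pi)}\,\kk_\pi(a_1,\dots,a_n)=0.
\end{equation}

Now let $T\neq\emptyset$. A block contained in an interval never crosses a block disjoint from that interval. A partition counted in $K_T$ therefore consists of an arbitrary non-crossing partition of each $B_t$ with $t\in T$, together with an arbitrary partition of the remaining points satisfying Definition \ref{def:NC}. Summing over the former gives $\prod_{t\in T}\ff(b_t)$, by \eqref{eq:def}. Summing over the latter gives $\ff(\prod_{t\notin T}b_t)$, by the induction hypothesis. Thus $K_T=M_T$ for all $T\neq\emptyset$, and comparing \eqref{eq:M} with \eqref{eq:K} yields $K_\emptyset=M_\emptyset$.
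\end{proof}

\begin{remark}\label{rem:recursive}
In \cite{SW} the set $NC^\ee[\ii]$ is also described recursively: it consists of the partitions with monochromatic blocks which can be emptied by the exchanges of Step 1 and by deleting blocks that are intervals. For completeness we check that this agrees with Definition \ref{def:NC}. As seen in Steps 1 and 3, neither operation affects whether the crossing condition holds, so a partition which can be emptied satisfies it. Conversely, assume the crossing condition and take a block $V$ with $\max V-\min V$ minimal. Any other block with a point between $\min V$ and $\max V$ also has a point outside this range, and hence crosses $V$. Its points can therefore be exchanged with those of $V$. So we can turn $V$ into an interval, delete it, and repeat.
\end{remark}

\begin{remark}
C\'ebron observed (see \cite[Remark 5.4]{SW}) that one may put $\ee_{ii}=1$ for any set of colours $i$, provided that blocks of these colours are evaluated with classical instead of free cumulants. Definition \ref{def:indep} does not depend on the diagonal of $\ee$, but Definition \ref{def:NC} now lets two blocks of such a colour cross. This form of the theorem is \cite[Corollary 14]{EPS}, and our proof covers it as well. In Step 1 one exchanges only neighbours of different colours, and Step 2 is unchanged. In Step 3 an isolated interval $B_t$ with $\ee_{j(t)j(t)}=1$ carries an arbitrary partition, and the sum over these partitions is again $\ff(b_t)$, this time by the definition of classical cumulants.
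\end{remark}

\end{document}
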